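# On the Sample Complexity of Differentially Private Convex Optimization under Interpolation, with Pure and with Approximate Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic convex problem *interpolates* if a single point minimizes every sample loss. With smooth losses and quadratic growth, non-private SGD then reaches relative error $\alpha$ from $O(\kappa\log(1/\alpha))$ samples, where $\kappa$ is the condition number. The best known private bound, due to Asi, Chadha, Cheng and Duchi, contains a power of $1/\alpha$, and it is polynomial in the dimension $d$ even for $\delta>0$. We show that, for small $\alpha$, the sample complexity under $(\varepsilon,\delta)$-differential privacy is

$$\Theta\Big(\kappa\log\frac d\alpha+\frac{\kappa}{\varepsilon}\min\Big\{d\log\frac1\alpha,\ \log\frac1\delta\Big\}\Big).$$

Thus approximate privacy costs only a *logarithm* of the dimension, and this logarithm is necessary. Our algorithms run in polynomial time and need neither a Lipschitz constant nor a unique minimizer. They build on the normalized updates, and the Lipschitz-free analysis of such updates, that Das, Hashemi, Sanghavi and Dhillon developed for federated learning. The main new step is an exact recovery theorem: after $O(\kappa\log d)$ samples, the empirical minimum-norm interpolator *equals* the population one with high probability.

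## 1 Introduction

In stochastic convex optimization (SCO), we receive independent samples $s_1,\dots,s_n$ from an unknown distribution $\mathcal P$. We want to minimize

$$f(w):=\mathbb E_{s\sim\mathcal P}[F_s(w)]$$

over a closed convex set $\mathcal W\subset\mathbb R^d$, where each loss $F_s$ is convex. Under differential privacy (DP), the worst-case error decays polynomially in $n$ and grows polynomially in $d$ [BST14, BFTT19, FKT20].

Many problems are easier than the worst case because some model fits every sample. Examples include noiseless regression, separable classification with the squared hinge loss, and convex feasibility. If $f$ also grows quadratically away from its minimizers, the error of SGD decays exponentially in $n$, at a rate independent of $d$ [SV09, MBB18].

Asi, Chadha, Cheng and Duchi [ACCD22] asked how much of this speed-up survives under privacy. They showed that without a growth condition it is lost. With quadratic growth, they gave an $\varepsilon$-DP algorithm whose sample complexity is roughly $\alpha^{-p}+\frac d\varepsilon\log\frac1\alpha$ for any fixed $p>0$, and proved that the second term is necessary. Their $(\varepsilon,\delta)$-DP variant has $\sqrt{d\log(1/\delta)}$ in place of $d$. These bounds leave the minimax sample complexity undetermined. In particular, they do not say whether approximate DP requires a power of $d$ here, as it does for general SCO.

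We settle this problem starting from the work of Das, Hashemi, Sanghavi and Dhillon [DHSD21] on private federated learning. They bound sensitivity by *normalizing* each update, so the signal does not fade relative to the noise as gradients shrink. Their analysis needs no Lipschitz constant because a client's update moves toward a comparison point, up to an error governed by that client's suboptimality at the point. Under interpolation this error vanishes at every minimizer. We use this fact once to drive an algorithm, and once to locate all empirical minimizers simultaneously.

We make the following **contributions**.

**(a)** For pure DP, normalized gradient descent with a privately tuned step length needs only $O(\kappa d\log(1/\alpha)/\varepsilon)$ samples (Theorem 2).

**(b)** The empirical interpolator nearest to a fixed point equals its population counterpart after $O(\kappa\log d)$ samples, whatever the shape of the solution set (Theorem 3). This yields an $(\varepsilon,\delta)$-DP algorithm with sample complexity $O(\kappa\log(d/\alpha)+\kappa\log(1/\delta)/\varepsilon)$ (Theorem 4). The dependence on $d$ is exponentially better than in [ACCD22].

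**(c)** We prove matching lower bounds (Theorem 5). They include a bound of $\Omega(\kappa\log d)$ that has no non-private analogue.

## 2 Preliminaries

**Definition 1 (Interpolation problem).** Let $\mathcal W$ have diameter at most $D$. Write $W^*:=\arg\min_{\mathcal W}f$, $f^*:=\min_{\mathcal W}f$ and $r(w):=\operatorname{dist}(w,W^*)$. We assume:

1. Every $F_s$ is convex and $L$-smooth on $\mathbb R^d$.
2. Some $w^*\in\mathcal W$ satisfies $\nabla F_s(w^*)=0$ almost surely.
3. $f(w)-f^*\ge\frac\mu2r(w)^2$ for all $w\in\mathcal W$.

The parameters $L,\mu,D$ are known, and $\kappa:=L/\mu\ge2$.

**Definition 2 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(S)\in\mathcal R)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in\mathcal R)+\delta$$
for all events $\mathcal R$ and all datasets $S,S'$ that differ in one sample. This must hold for *all* datasets of convex $L$-smooth losses, including those with no common minimizer. We take $0<\varepsilon\le1$ throughout.

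**Definition 3 (Sample complexity).** Let $n^*$ be the least $n$ such that, for every $\mathcal W$, some $(\varepsilon,\delta)$-DP algorithm achieves $\mathbb E f(w_{\rm priv})-f^*\le\alpha LD^2$ on every interpolation problem.

**Theorem 1 (Main result).** *There is an absolute constant $c>0$ such that, if $0<\alpha\le c/\kappa^2$ and $0\le\delta\le c\min\{\varepsilon^2,1/\log(2d)\}$, then*

$$n^*=\Theta\Big(\kappa\log\frac d\alpha+\frac{\kappa}{\varepsilon}\min\Big\{d\log\frac1\alpha,\ \log\frac1\delta\Big\}\Big).$$

*The implied constants are absolute, and the upper bound is attained in polynomial time.*

Theorem 1 follows by combining Theorems 2, 4 and 5.

**Notation.** From now on we rescale so that $L=D=1$ and $\mu=1/\kappa$. In the analysis of interpolation problems we subtract $F_s(w^*)$ from each loss. Then $F_s\ge0$, $f^*=0$ and $f\le r^2/2$. By continuity and separability, almost every $F_s$ vanishes on all of $W^*$.

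We write $\Pi_A$ for Euclidean projection onto $A$. We fix $w_0\in\mathcal W$ and set $x^*:=\Pi_{W^*}(w_0)$. Also, $\operatorname{norm}(g):=g/\|g\|$, with $\operatorname{norm}(0):=0$. Running time counts real arithmetic operations, standard random draws, projections onto $\mathcal W$, and evaluations of losses and their gradients. All proofs are deferred to the Appendix.

## 3 Related Work

**Private optimization of easy problems.** The closest work is [ACCD22], which builds on the growth-adaptive methods of [ALD21]. Their algorithm also retains the worst-case rate on problems that do not interpolate, and they prove that very fast interpolation rates carry a cost on such problems. Proposition 1 bounds that cost for our approximate-DP algorithm. Das et al. [DKXZS23] study the choice of clipping threshold under approximate interpolation and obtain polynomial rates. Novoselov et al. [NDDG26] study minimax rates for federated interpolation problems without privacy.

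**Normalization and adaptive scales.** We take normalization as a sensitivity bound, and the computation in Lemma 1, from [DHSD21]. Their rates are polynomial in $n$, and they do not study growth conditions or population risk. Our multiplicative update of the step length resembles adaptive clipping [ATMR21]. Converting approximate DP to pure DP by mixing with a uniform distribution is a known device; see [LWMW25].

**Stability-based release.** Our second algorithm uses sample-and-aggregate [NRS07], propose-test-release [DL09, ST13] and randomly shifted rounding [ILPS22]. Testing agreement over many large subsets of the data is also an established idea [KL23, LRSS25, SS25]. These tools need a statistic that is nearly the same on independent samples, and Theorem 3 supplies one. Exact recovery by empirical minimization is classical for sharp and piecewise linear stochastic programs [SH00]. Our losses are smooth, and our concern is the dependence on $d$.

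## 4 Pure Privacy via Normalized Gradients

Normalized gradients carry no information about the distance to $W^*$, so the step length must supply it. Algorithm 1 maintains a private scale $R_k$ for this purpose.

> **Algorithm 1: Normalized gradient descent with a private scale**
>
> 1. Set $\theta=\frac1{16\kappa}$, $\eta=\frac\theta{10}$, $\tau=\frac{\alpha\theta^2}{40}$, $K=\lceil20\theta^{-2}\log\frac2\alpha\rceil$ and $R_0=1$.
> 2. For $k=0,\dots,K-1$, compute
> $$g_k=\frac1n\sum_{i=1}^n\operatorname{norm}(\nabla F_{s_i}(w_k)),\qquad a_k=\frac1n\sum_{i=1}^n\min\Big\{1,\frac{\|\nabla F_{s_i}(w_k)\|}{R_k}\Big\}.$$
> Draw $(\zeta_k,\zeta_k')\sim\mathcal N(0,I_{d+1}/d)$, with $\zeta_k'$ scalar, and update
> $$w_{k+1}=\Pi_{\mathcal W}\big(w_k-\eta R_k(g_k+\zeta_k)\big),\qquad R_{k+1}=\tau+R_k\,e^{\eta(a_k-\theta+\zeta_k')}.$$
> 3. With probability $1-\tau$, let $z=w_K$. Otherwise draw $z$ uniformly from the ball of radius 2 about $w_0$.
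> 4. Round $z$ to the grid $(\tau/\sqrt d)\mathbb Z^d$ and return the projection of the result onto $\mathcal W$.

**Theorem 2 (Pure DP).** *Let $\alpha\le1/\kappa$ and $n\ge C\kappa d\log(1/\alpha)/\varepsilon$, where $C$ is a sufficiently large absolute constant. Then Algorithm 1 is $(\varepsilon,0)$-DP, and $\mathbb Ef(w_{\rm priv})-f^*\le\alpha$ on every interpolation problem.*

Two features of the algorithm explain the result.

**(a) The scale corrects its own mistakes.** A fixed geometric schedule of step lengths can fail permanently after one unlucky stretch of noise. Here, if $R_k$ falls below $r(w_k)$, then $a_k$ tends to exceed $\theta$ and the scale grows back. The proof shows that $R_k+r(w_k)^2/R_k$ contracts in expectation, up to a small additive term.

**(b) Normalization pays for the growth of the scale.** A sample with gradient norm $\psi$ raises the scale by an amount at most proportional to $\psi$. Its normalized gradient makes progress at least proportional to $\psi$, however small $\psi$ is.

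## 5 Approximate Privacy with Logarithmic Dependence on the Dimension

If $W^*$ is a single point, independent runs of SGD agree to high precision. Sample-and-aggregate then gives a sample complexity of order $\kappa\log(d/\alpha)\cdot\log(1/\delta)/\varepsilon$. Two obstacles remain. For general $W^*$, independent runs converge to different minimizers. Moreover, Theorem 1 requires the two logarithms to add rather than multiply.

### 5.1 Exact Recovery of the Nearest Interpolator

The following theorem removes the first obstacle. Its full version is in Appendix B.

**Theorem 3 (Exact recovery).** *Let $S$ consist of $m$ independent samples from an interpolation problem. Among the points of $\mathcal W$ that minimize all $m$ losses, let $\hat x$ be the one nearest to $w_0$. Then*

$$\mathbb P(\hat x\ne x^*)\le34d^4e^{-m/(40\kappa)}.$$

*Moreover, for each $\xi\in(0,1)$ there is a deterministic procedure $\mathsf{Solve}(S,\xi)$ that returns a point within distance $\xi$ of $x^*$, with the same bound on the failure probability. It runs in time $\operatorname{poly}(d,m,\log(\kappa/\xi))$.*

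### 5.2 Releasing the Interpolator

For the second obstacle, we let a group of $O(\kappa\log d)$ samples cast about $\log d$ votes, while each sample still controls at most one vote.

> **Algorithm 2: Voting on the nearest interpolator** (accuracy $\gamma$, failure probability $\beta$)
>
> 1. Set $\ell=\lceil\log_2(2d)\rceil$, $b=\lceil400\kappa\rceil$, $\xi=\beta\gamma/(4d^{3/2})$ and
> $$M=\Big\lceil\frac1\ell\Big(8+\frac8\varepsilon\log\frac5\delta+\log\frac2\beta\Big)\Big\rceil.$$
> 2. Split the data into $M$ panels, each consisting of $4\ell$ blocks of $b$ samples. Partition $\mathbb R^d$ into cubic cells of side $\gamma/\sqrt d$, with a uniformly random shift.
> 3. In each panel, for each set $I$ of $2\ell$ blocks, record the cell containing $\mathsf{Solve}(I,\xi)$.
> 4. Call a set $J$ of more than $3\ell$ blocks of a panel *unanimous* for a cell $X$ if all its subsets of size $2\ell$ record $X$. The panel gives $X$ a vote of $\max_J|J|-3\ell$, where $J$ ranges over these sets. The vote is 0 if there is no such set.
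> 5. Let $N(X)$ be the total vote for $X$, and let $\hat X$ maximize it, with ties broken by a fixed rule. Draw $Z\sim\mathrm{Laplace}(1/\varepsilon)$ and clip it to $[-M\ell/8,M\ell/8]$.
> 6. If $N(\hat X)+Z\ge5M\ell/8$, return the projection onto $\mathcal W$ of the center of $\hat X$. Otherwise return $w_0$.

**Theorem 4 (Approximate DP).** *For $\beta,\gamma,\delta\in(0,1/2)$, Algorithm 2 is $(\varepsilon,\delta)$-DP and uses*

$$n=O\Big(\kappa\log\frac d\beta+\frac\kappa\varepsilon\log\frac1\delta\Big)$$

*samples. It runs in time $\operatorname{poly}(n,d,\log(1/\gamma))$. On every interpolation problem, $\|w_{\rm priv}-x^*\|\le\gamma$ with probability at least $1-\beta$. In particular, taking $\beta=\gamma=\alpha$ gives $\mathbb Ef(w_{\rm priv})-f^*\le\alpha$.*

We note two consequences.

**(a) Accuracy costs no samples.** The parameter $\gamma$ affects only the running time. In this regime, the term $\kappa\log(1/\alpha)$ in Theorem 1 pays only for the small failure probability that a bound in expectation requires.

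**(b) Interpolation need not be known in advance.** One can test the output and fall back on any other private method.

**Proposition 1 (Adaptivity).** *Let $n$ be at least the sample size of Algorithm 2, and let $\mathcal A$ be any $(\varepsilon,\delta)$-DP algorithm using $n$ samples. There is an $(\varepsilon,\delta)$-DP algorithm using $3n$ samples that keeps the accuracy guarantee of Theorem 4. On problems satisfying only items 1 and 3 of Definition 1, with $\|\nabla F_s\|\le G$ on $\mathcal W$, its expected error exceeds that of $\mathcal A$ by at most*

$$O\Big(\frac{G^2\log^2(1/\delta)}{\mu n^2\varepsilon^2}+\frac{\gamma^2}\mu\Big).$$

For $d\ge\log(1/\delta)$ and small $\gamma$, this is absorbed by the usual privacy term $G^2d\log(1/\delta)/(\mu n^2\varepsilon^2)$.

### 5.3 Why Logarithmically Many Samples Suffice

A fixed point outside $W^*$ is ruled out by each sample with probability $\Omega(1/\kappa)$. A union bound over a net of such points would cost a factor of $d$ in the sample size. Convexity lets us use only polynomially many tests, of two kinds.

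In directions where $W^*$ is *thin*, we start SGD just outside $W^*$ along each coordinate axis. By Lemma 1, its rescaled displacement is the normal of a halfspace containing *every* empirical interpolator. At most $2d$ such halfspaces keep the empirical solution set thin.

In directions where $W^*$ is *wide*, we test points just beyond the places where its largest inscribed ellipsoid touches the boundary. A convex set that contains the ellipsoid and omits these $O(d^2)$ points is at most $O(d)$ times larger.

We apply both tests to a small cap of $W^*$ around $x^*$. The failure probability does not depend on the size of the cap, so we may shrink the cap to a point.

## 6 Matching Lower Bounds

**Theorem 5 (Lower bounds).** *Under the conditions of Theorem 1, $n^*$ is at least an absolute constant times each of*

$$\text{(i) }\ \kappa\log\frac1\alpha,\qquad\text{(ii) }\ \frac\kappa\varepsilon\min\Big\{d\log\frac1\alpha,\log\frac1\delta\Big\},\qquad\text{(iii) }\ \kappa\log d.$$

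*These bounds hold already for quadratic losses on a ball, with a unique population minimizer.*

Part (i) is the standard non-private bound. Part (ii) is a packing argument [HT10], and its case $\delta=0$ is due to [ACCD22]. Part (iii) is a tracing argument in the spirit of [BUV14]. In it, each informative sample reveals a random half of the coordinates of the minimizer. With far fewer than $\log d$ informative samples, every pattern of revelation occurs on many coordinates. A private algorithm must then do about equally well on all patterns, including the one in which nobody reveals the coordinate.

## 7 Conclusion

We determined, up to absolute constants, the high-accuracy sample complexity of private smooth SCO under interpolation and quadratic growth. The dependence on the dimension is linear for pure DP and logarithmic for approximate DP.

Algorithm 2 solves $O(Md^4)$ convex programs to high precision, so it is polynomial but not practical. We do not know whether a simple gradient method attains its rate. We also do not know how the logarithmic dependence on $d$ degrades when interpolation holds only approximately.

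# Appendix

The lemmas and facts cited below are collected in Appendix E.

## A Proof of Theorem 2

**Privacy.** The pair $(g_k,a_k)$ has sensitivity at most $\sqrt5/n$. So Fact 2 applies to the whole trajectory with $\nu=\sqrt{5dK}/n$.

Put $u_0=\sqrt{(d+1)\log(10/\tau)}$. Since $\alpha\le1/\kappa\le1/2$, we have $\log(10/\tau)=O(\log(1/\alpha))$. The assumption on $n$ therefore gives $\nu\le\varepsilon/(4u_0)$. Then $\varepsilon/(2\nu)-\nu/2\ge\sqrt2u_0$, and the trajectory is $(\varepsilon/2,\delta')$-DP with

$$\delta'=\frac\varepsilon4\Big(\frac\tau{10}\Big)^{d+1}\le\tau^2.$$

Let $p(x)$ and $p'(x)$ be the probabilities that $z$ rounds to the grid point $x$, on two neighboring datasets. If the rounding cell of $x$ misses $\mathcal W$, then $p(x)=p'(x)$. Otherwise the cell lies in the ball of radius 2 about $w_0$, whose volume is at most $(10/\sqrt d)^d$. Hence $p'(x)\ge\tau(\tau/10)^d$, and

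$$p(x)\le e^{\varepsilon/2}p'(x)+\delta'\le(e^{\varepsilon/2}+\varepsilon/2)\,p'(x)\le e^\varepsilon p'(x).$$

**One step.** Condition on the data and on the first $k$ rounds. Write $r=r(w_k)$, $R=R_k$, $a=a_k$ and $\psi=\frac1n\sum_i\|\nabla F_{s_i}(w_k)\|$.

Fact 1 gives $\langle g_k,w_k-\Pi_{W^*}(w_k)\rangle\ge\psi$. Since $\|g_k\|\le1$ and $\mathbb E\|\zeta_k\|^2=1$,

$$\mathbb E\,r(w_{k+1})^2\le r^2-2\eta R\psi+2\eta^2R^2.$$

Next use $\mathbb Ee^{\pm\eta\zeta_k'}\le e^{\eta^2/2}$, the bound $e^x\le1+x+x^2$ for $|x|\le1$, and $Ra\le\psi$. These give

$$\mathbb ER_{k+1}\le\tau+R+\eta\psi-\eta\theta R+2\eta^2R,\qquad\mathbb E\frac1{R_{k+1}}\le\frac{1-\eta(a-\theta)+2\eta^2}R.$$

The last numerator lies in $[3/4,3/2]$. Also, $w_{k+1}$ and $R_{k+1}$ are conditionally independent. So the potential $V_k:=R_k+r(w_k)^2/R_k$ satisfies

$$\mathbb EV_{k+1}\le(1+5\eta^2)V_k+\tau-\eta\theta R+\eta\theta\frac{r^2}R-\frac\eta2\Big(\psi+a\frac{r^2}R\Big).\tag{1}$$

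**From the sample to the population.** The last bracket in (1) is the empirical average of

$$H(w,R;s):=\|\nabla F_s(w)\|+\min\Big\{1,\frac{\|\nabla F_s(w)\|}R\Big\}\frac{r(w)^2}R.$$

For $w\in\mathcal W$ and $R\ge\tau$ we have $0\le H\le2/\tau$. We claim that

$$\mathbb E_sH(w,R;s)\ge\frac{r(w)^2}{2\kappa R}.$$

If $r(w)\le R$, the first term of $H$ suffices, by Lemma 2(a). If $r(w)>R$, the minimum is at least $\|\nabla F_s(w)\|/r(w)$, and the second term suffices by the same lemma.

Now let $s'$ be a fresh sample. Exchanging $s_i$ with $s'$ and applying Fact 3 gives, with expectations over all randomness,

$$\mathbb EH(w_k,R_k;s')\le2\,\mathbb EH(w_k,R_k;s_i)+2\delta'/\tau.$$

Therefore $\mathbb E[\psi+ar^2/R]\ge4\theta\,\mathbb E[r^2/R]-\tau$. Substituting into (1),

$$\mathbb EV_{k+1}\le(1-\eta\theta+5\eta^2)\,\mathbb EV_k+2\tau=\Big(1-\frac{\theta^2}{20}\Big)\mathbb EV_k+2\tau.$$

Since $V_0\le2$, we get $\mathbb EV_K\le2e^{-K\theta^2/20}+40\tau/\theta^2\le2\alpha$. As $r(w_K)\le V_K/2$, this gives $\mathbb Er(w_K)\le\alpha$. Steps 3 and 4 add at most $2\tau\le\alpha$ to the expected distance. Finally, $f\le r^2/2\le r/2$ on $\mathcal W$. ∎

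## B Full Version of Theorem 3 and its Proof

Define
$$\tilde F_s:=\tfrac12F_s+\tfrac14\operatorname{dist}(\cdot,\mathcal W)^2,\qquad\bar\kappa:=10\kappa.$$
These losses are convex, 1-smooth and nonnegative, and they vanish on $W^*$. By Lemma 3, $\mathbb E\tilde F_s\ge r^2/(2\bar\kappa)$ on all of $\mathbb R^d$.

**Theorem 6 (Full version of Theorem 3).** *For $\xi\in(0,1)$, set*

$$h=\Big(\frac\xi{30d^2}\Big)^2,\qquad\Gamma=\frac{5000\sqrt{\bar\kappa}\,d^8}h,\qquad\omega=\frac{(h\,\Gamma^{-d-1})^2}{2m}.$$

*Let $B$ be the closed ball of radius $\|x^*-w_0\|+h$ about $w_0$, and let*

$$\mathcal Y=\{y\in B:\tilde F_s(y)\le\omega\text{ for all }s\in S\}.$$

*With probability at least $1-34d^4e^{-m/(4\bar\kappa)}$, every $y\in\mathcal Y$ satisfies $\|y-x^*\|\le\xi$.*

**Derivation of Theorem 3.** The point $\hat x$ lies in $\mathcal Y$ for every $\xi$. Letting $\xi\downarrow0$ in the resulting bound on $\mathbb P(\|\hat x-x^*\|>\xi)$ proves the first claim.

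The procedure $\mathsf{Solve}$ uses the ellipsoid method to minimize
$$\sum_{s\in S}\tilde F_s(w)+\frac\omega2\|w-w_0\|$$
over the unit ball about $w_0$, to additive accuracy $\omega h/2$. Unknown additive constants in the losses do not affect this task. The objective is $O(m)$-Lipschitz on that ball, so $O(d^2\log(m/(\omega h)))$ iterations suffice. This number is $\operatorname{poly}(d,\log(m\kappa/\xi))$. On arbitrary data, $\mathsf{Solve}$ stops after the same number of iterations.

Comparing the output $y$ with $x^*$ gives $\|y-w_0\|\le\|x^*-w_0\|+h$ and $\sum_s\tilde F_s(y)\le\omega$. So $y\in\mathcal Y$.

### B.1 Proof of Theorem 6

**Step 0: Splitting the directions.** Let $Q=W^*\cap B$. The set $\mathcal Y$ is convex and almost surely contains $Q$. For $y\in Q$, the projection inequality gives

$$\|y-x^*\|^2\le\|y-w_0\|^2-\|x^*-w_0\|^2\le3h.$$

In particular, $\operatorname{diam}Q\le4\sqrt h$.

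Let $E$ be the John ellipsoid of $Q$ within its affine hull (Fact 4), and move the origin to the center of $E$. If $Q$ is a point, take $E=Q$. Then $E\subseteq Q\subseteq dE$, so $-Q\subseteq dQ$.

We have $0=\frac1{d+1}x^*+\frac d{d+1}(-x^*/d)$. Here $-x^*/d\in B$, and $x^*$ lies at depth $h$ in $B$. Therefore

$$B\text{ contains the ball of radius }h/(d+1)\text{ about }0.\tag{2}$$

The ellipsoid $E$ has $d$ semi-axes, some possibly of length zero. By pigeonhole, there is $t\in\{h\Gamma^{-1},\dots,h\Gamma^{-d-1}\}$ such that no semi-axis has length in $(t,\Gamma t]$. Note that $2m\omega\le t^2$.

Let $U$ be the span of the semi-axes longer than $\Gamma t$. Let $P$ and $P^\perp$ be the orthogonal projections onto $U$ and $U^\perp$, and put $Q_1=PQ$. Then:

- $\|P^\perp y\|\le dt$ for all $y\in Q$;
- $Q_1$ contains the ball of radius $\Gamma t$ about 0 in $U$;
- $-Q_1\subseteq dQ_1$.

The objects $Q,E,t,U,Q_1$ do not depend on the sample.

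**Step 1: Thin directions.** We show that, except with probability $32d^4e^{-m/(4\bar\kappa)}$,

$$y\in\mathcal Y\ \text{ and }\ Py\in7d^2Q_1\quad\Longrightarrow\quad\|P^\perp y\|\le120d^5t.\tag{3}$$

Assume $U^\perp\ne\{0\}$, since otherwise there is nothing to prove. Put $\rho=4d^{3/2}t$. Let $e$ range over a fixed orthonormal basis of $U^\perp$ and its negatives. Starting from $\rho e$, make one pass of SGD over the losses $\tilde F_s$, $s\in S$, with step size $1/2$. Call the endpoint $z_e$.

Apply Lemma 1 at each step with three choices of comparison point: the origin, the current nearest point of $W^*$, and an arbitrary $y\in\mathcal Y$. They give, respectively,

$$\|z_e\|\le\rho,\qquad\mathbb E\,r(z_e)^2\le e^{-m/(4\bar\kappa)}\rho^2,\qquad\|z_e-y\|^2\le\|\rho e-y\|^2+m\omega.\tag{4}$$

The third inequality is deterministic, so it holds for all $y\in\mathcal Y$ simultaneously.

By Markov's inequality and a union bound over at most $2d$ vectors, $r(z_e)\le t$ for every $e$, except with the stated probability. Assume this event. The point $\Pi_{W^*}(z_e)$ has norm at most $\rho\le h/(d+1)$, so it lies in $Q$ by (2). Hence
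$$\|P^\perp z_e\|\le(d+1)t\le\frac\rho{2\sqrt d}.$$

Consider the rescaled update $v_e:=(\rho e-z_e)/\rho$. The last bound and the third inequality in (4) give

$$\|P^\perp v_e-e\|\le\frac1{2\sqrt d},\qquad\langle v_e,y\rangle\le\rho\quad\text{for all }y\in\mathcal Y.\tag{5}$$

For $y\in Q$, it follows that $\langle v_e,Py\rangle\le\rho+2dt\le2\rho$. That is, $\langle v_e,\cdot\rangle\le2\rho$ on $Q_1$.

Now take $y$ as in (3). Then $-Py\in7d^3Q_1$, so

$$\langle v_e,P^\perp y\rangle=\langle v_e,y\rangle+\langle v_e,-Py\rangle\le15d^3\rho.$$

Choose $e$ with $\langle e,P^\perp y\rangle\ge\|P^\perp y\|/\sqrt d$. By (5), the left side is then at least $\|P^\perp y\|/(2\sqrt d)$. Thus $\|P^\perp y\|\le30d^{7/2}\rho=120d^5t$, which proves (3).

**Step 2: Wide directions.** We show that, except with additional probability $2d^2e^{-m/(2\bar\kappa)}$,

$$P\mathcal Y\subseteq6d^2Q_1.\tag{6}$$

Assume $U\ne\{0\}$, since otherwise this is trivial. Write the John ellipsoid of $Q_1$ as $E_1=\{c_1+Au:u\in U,\ \|u\|\le1\}$. Let $c_1+Au_j$ be the at most $2d^2$ contact points supplied by Fact 4. The $d$-fold dilation of $E_1$ about its center contains a ball of radius $\Gamma t$. So the least singular value of $A$ is at least $\Gamma t/d$.

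Put $\lambda=1/(8d^2)$ and define the test points $p_j=c_1+(1+\lambda)Au_j$. Every $x\in Q_1$ satisfies $\langle A^{-1}(x-c_1),u_j\rangle\le1$. Consequently,

$$\operatorname{dist}(p_j,Q)\ge\operatorname{dist}(p_j,Q_1)\ge\frac{\Gamma t}{8d^3}.\tag{7}$$

The test points do not depend on the sample. By Lemma 2(b), except with the stated probability, for every $j$ some $s\in S$ satisfies

$$\sqrt{2\tilde F_s(p_j)}\ge\frac{r(p_j)}{\sqrt{2\bar\kappa}}.\tag{8}$$

Assume this event, and let $\mathcal Y_1=P\mathcal Y\cap7d^2Q_1$. This is a convex set containing $E_1$.

*No test point lies in $\mathcal Y_1$.* Suppose $p_j\in\mathcal Y_1$, and write $p_j=Py$ with $y\in\mathcal Y$. By (3), $\|y-p_j\|\le120d^5t$. For $s\in S$, the function $\sqrt{2\tilde F_s}$ is 1-Lipschitz and is at most $t$ at $y$. So (8) gives
$$r(p_j)\le121\sqrt{2\bar\kappa}\,d^5t.$$
The point $q=\Pi_{W^*}(p_j)$ is therefore within $\Delta:=300\sqrt{\bar\kappa}\,d^5t$ of both $p_j$ and $y$. In particular, $\|q-w_0\|\le\|x^*-w_0\|+h+\Delta$. By convexity,

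$$q':=\frac{hq+\Delta x^*}{h+\Delta}\in W^*\cap B=Q.$$

Since $\operatorname{diam}W^*\le1$, we have $\|q-q'\|\le\Delta/h$. Hence
$$\operatorname{dist}(p_j,Q)\le\frac{2\Delta}h<\frac{\Gamma t}{8d^3},$$
which contradicts (7).

*Omitting the test points confines $\mathcal Y_1$.* Pass to the coordinates $A^{-1}(x-c_1)$. There, $\mathcal Y_1$ contains the unit ball and omits $(1+\lambda)u_j$. So there is a unit vector $n_j$ with

$$\langle n_j,x\rangle\le(1+\lambda)\langle n_j,u_j\rangle\quad\text{for all }x\in\mathcal Y_1.$$

Taking $x=n_j$ gives $\langle n_j,u_j\rangle\ge1-\lambda$, so $\|n_j-u_j\|\le\sqrt{2\lambda}=1/(2d)$. For any $x\in\mathcal Y_1$, Fact 4 provides $j$ with $\langle u_j,x\rangle\ge\|x\|/d$. Then $\|x\|/(2d)\le\langle n_j,x\rangle\le1+\lambda$, so $\|x\|\le3d$.

Return to the original coordinates. Since $-c_1\in dQ_1$,

$$\mathcal Y_1\subseteq3dE_1-(3d-1)c_1\subseteq6d^2Q_1.$$

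The set $P\mathcal Y$ is convex and contains 0. If it had a point outside $6d^2Q_1$, the segment from 0 to that point would meet $7d^2Q_1\setminus6d^2Q_1$. The last display rules this out, which proves (6).

**Step 3: Conclusion.** By (3) and (6), every $y\in\mathcal Y$ satisfies

$$\|y-x^*\|\le\|Py\|+\|P^\perp y\|+\|x^*\|\le24d^2\sqrt h+120d^5t+2\sqrt h\le30d^2\sqrt h=\xi.$$

The two failure probabilities sum to at most $34d^4e^{-m/(4\bar\kappa)}$. ∎

## C Proofs of Theorem 4 and Proposition 1

### C.1 Proof of Theorem 4

**Resources.** The algorithm uses $4M\ell b$ samples, which is the stated order. Each panel has $16^\ell\le(4d)^4$ sets of blocks, so all votes can be computed in polynomial time.

**Privacy.** Fix the grid. Two sets of more than $3\ell$ blocks in a panel share more than $2\ell$ blocks. So each panel gives a positive vote to at most one cell, and $\sum_XN(X)\le M\ell$.

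Suppose one sample changes. Deleting its block from a unanimous set leaves a set that is unanimous on the new data, or a set of size $3\ell$. So every $N(X)$ changes by at most 1, and so does $N^*:=\max_XN(X)$.

First suppose $Z$ is not clipped, and put $\delta_0=e^{-\varepsilon(M\ell/8-1)}\le\delta/5$. If two neighboring datasets have the same winning cell, their outputs are the same post-processing of the Laplace mechanism for $N^*$.

If they have different winners $X$ and $X'$, with vote functions $N$ and $N'$, then

$$N(X')\ge N'(X')-1\ge N'(X)-1\ge N(X)-2.$$

Hence $N^*\le M\ell/2+1$, and by symmetry the same holds for the other dataset. Both runs then return $w_0$ except with probability at most $\delta_0$.

So the unclipped algorithm is $(\varepsilon,\delta_0)$-DP. Clipping changes $Z$ with probability at most $\delta_0$. Algorithm 2 is therefore $(\varepsilon,(2+e^\varepsilon)\delta_0)$-DP, and $(2+e^\varepsilon)\delta_0\le\delta$.

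**Accuracy.** Call a panel *good* if all its calls to $\mathsf{Solve}$ return points within $\xi$ of $x^*$. By Theorem 3 with $m=2\ell b$, a panel is bad with probability at most

$$16^\ell\cdot34d^4e^{-20\ell}\le3\cdot256^\ell e^{-20\ell}\le e^{-13\ell}.$$

The panels are independent. So the probability that at least $M/4$ of them are bad is at most $2^Me^{-13M\ell/4}\le e^{-2M\ell}\le\beta/2$.

The ball of radius $\xi$ about $x^*$ lies in a single cell, except with probability $2d^{3/2}\xi/\gamma=\beta/2$.

Outside these two failure events, that cell receives at least $3M\ell/4$ votes. It wins, and it passes the test for every value of the clipped noise. Its diameter is $\gamma$, and projection onto $\mathcal W$ does not increase the distance to $x^*$.

With $\beta=\gamma=\alpha$, the expected error is at most $(\alpha^2+\alpha)/2\le\alpha$. ∎

### C.2 Proof of Proposition 1

Split the data into three equal parts, and run Algorithm 2 on the first to obtain $x$. Let $N$ count the samples in the second part with $\|\nabla F_s(x)\|>\gamma$. Put $k_0=\log(4/\delta)/\varepsilon$, and let $Z$ be a $\mathrm{Laplace}(1/\varepsilon)$ variable clipped to $[-k_0,k_0]$. Return $x$ if $N+Z\le k_0$. Otherwise run $\mathcal A$ on the third part.

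Each stage is $(\varepsilon,\delta)$-DP in its own part of the data, so the whole procedure is $(\varepsilon,\delta)$-DP. Under interpolation, $\|x-x^*\|\le\gamma$ forces $N=0$, and then $x$ is returned.

In the general case, condition on $x$ and let $p=\mathbb P_s(\|\nabla F_s(x)\|>\gamma)$. Convexity and quadratic growth give

$$f(x)-f^*\le\frac2\mu\|\nabla f(x)\|^2\le\frac4\mu(G^2p^2+\gamma^2).$$

The point $x$ is returned only if $N\le2k_0$. If $np\ge4k_0$, this has probability at most $e^{-np/8}$ by the Chernoff bound. So $p^2\,\mathbb P(N\le2k_0)=O(k_0^2/n^2)$ for every $p$. The test is independent of the third part of the data, and the claim follows. ∎

## D Proof of Theorem 5

Let $\mathcal W$ be the ball of radius $1/2$ about 0. Let $\mathcal A$ be an $(\varepsilon,\delta)$-DP algorithm with expected error at most $\alpha$. The condition on $\alpha$ gives $\kappa\alpha\le\sqrt{c\alpha}$.

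For $v\in\mathcal W$, let $\mathcal P_v$ produce the loss $\frac12\|w-v\|^2$ with probability $1/\kappa$, and the zero loss otherwise. This is an interpolation problem with $f(w)=\|w-v\|^2/(2\kappa)$.

**Part (i).** All $n$ losses are zero with probability at least $e^{-2n/\kappa}$. Averaging over two antipodal points $v$ of norm $1/2$ gives $\alpha\ge e^{-2n/\kappa}/(8\kappa)$. For small $c$, this implies $n\ge\frac\kappa4\log\frac1\alpha$.

**Part (ii).** Put $\rho=\sqrt{8\kappa\alpha}$ and $k=4n/\kappa$, and let $B_v$ be the ball of radius $\rho$ about $v$. Under $\mathcal P_v$, Markov's inequality shows that the output lies in $B_v$ with probability at least $3/4$. It also shows that at most $k$ losses are nonzero with probability at least $3/4$.

So on some dataset with at most $k$ nonzero losses, the output lies in $B_v$ with probability at least $1/2$. Let $S_0$ be the all-zero dataset. Iterating Definition 2 gives

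$$\tfrac12\le e^{k\varepsilon}\big(\mathbb P(\mathcal A(S_0)\in B_v)+\delta/\varepsilon\big).$$

For small $c$, a maximal $3\rho$-separated subset of $\mathcal W$ has at least $(6\rho)^{-d}\ge\alpha^{-d/4}$ points. The corresponding balls are disjoint, so one of them has probability at most $\alpha^{d/4}$ under $\mathcal A(S_0)$. Also, $\delta/\varepsilon\le\sqrt\delta$. Therefore
$$e^{-k\varepsilon}\le2\big(\alpha^{d/4}+\sqrt\delta\big),$$
which gives (ii) for small $c$.

**Part (iii).** By (i), we may assume that $d$ exceeds any fixed constant. Draw $\sigma$ uniformly from $\{\pm1\}^d$ and set $v=\sigma/(2\sqrt d)$.

A sample is *active* with probability $2/\kappa$, and otherwise has zero loss. An active sample chooses a uniformly random set $J\subseteq[d]$ and has loss $\frac12\sum_{j\in J}(w_j-v_j)^2$. Again $f(w)=\|w-v\|^2/(2\kappa)$.

Suppose $n\le\frac\kappa8\log_2d$. With probability at least $1/2$, the number $k$ of active samples is at most $\frac12\log_2d$. Condition on such a set of active positions.

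Let $X_j\in\{0,1\}^k$ record which active samples contain coordinate $j$. These vectors are independent and uniform. Let $Y_j=\sigma_j\operatorname{sign}(\mathcal A(S)_j)$, with $\operatorname{sign}(0)=1$, and define

$$q(x)=\frac1d\sum_{j=1}^d\mathbb E[Y_j\mid X_j=x].$$

If $X_j=0$, the dataset is independent of $\sigma_j$. So $q(0)=0$.

Let $x$ and $x'$ differ only in position $i$, with $x_i=0$ and $x_i'=1$. Then $q(x')-q(x)=\mathbb ET$, where

$$T=\frac{2^k}d\sum_{j=1}^dY_j\,(2X_{j,i}-1)\,\mathbb 1(X_{j,-i}=x_{-i}).$$

Define $T'$ by the same formula, but compute $Y$ from the dataset in which the $i$-th active loss is replaced by zero. The signs $2X_{j,i}-1$ are then independent of each other and of all other variables in the sum. Hence $\mathbb ET'^2=2^{k+1}/d$.

Given $\sigma$ and $X$, the quantity $|T|$ is a function of the output bounded by $\frac{2^k}d\,\#\{j:X_{j,-i}=x_{-i}\}$. This bound has expectation 2. Applying Fact 3 conditionally and then averaging,

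$$|q(x')-q(x)|\le e^\varepsilon\,\mathbb E|T'|+2\delta\le4d^{-1/4}+2\delta.$$

Every $x$ is at most $k$ steps from 0. So, for large $d$ and small $c$,
$$q(x)\le k(4d^{-1/4}+2\delta)\le\tfrac12\quad\text{for all }x.$$

Averaging over $x$, the expected fraction of wrong signs is at least $1/4$. Each wrong sign contributes at least $1/(8\kappa d)$ to the error. Removing the conditioning, the expected error is at least $1/(64\kappa)>\alpha$, a contradiction. ∎

## E Lemmas and Facts Used in the Proofs

The first lemma is the computation behind Lemma 1 of [DHSD21], with the comparison point left free.

**Lemma 1.** *Let $F\ge0$ be convex and 1-smooth on $\mathbb R^d$, and let $w^+=w-\frac12\nabla F(w)$. For every $y$,*

$$\|w^+-y\|^2\le\|w-y\|^2-\tfrac12F(w)+F(y).$$

*Proof.* Expand the square. Then use $\langle\nabla F(w),w-y\rangle\ge F(w)-F(y)$ and $\|\nabla F(w)\|^2\le2F(w)$. ∎

**Lemma 2.** *Let $F_s\ge0$ be random convex 1-smooth losses that vanish on $W^*$. Suppose $\mathbb EF_s(w)\ge r(w)^2/(2\kappa)$ at a point $w$. Then:*

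*(a) $\|\nabla F_s(w)\|\le r(w)$ and $\mathbb E\|\nabla F_s(w)\|\ge r(w)/(2\kappa)$.*

*(b) $2F_s(w)\ge r(w)^2/(2\kappa)$ with probability at least $1/(2\kappa)$.*

*Proof.* Both claims are trivial if $r(w)=0$. Smoothness gives $\|\nabla F_s(w)\|\le r(w)$, and convexity gives $F_s(w)\le\|\nabla F_s(w)\|\,r(w)$. Taking expectations proves (a). For (b), the variable $2F_s(w)/r(w)^2$ lies in $[0,1]$ and has mean at least $1/\kappa$. Values below $1/(2\kappa)$ contribute at most $1/(2\kappa)$ to that mean. ∎

**Lemma 3.** *In an interpolation problem, every $w\in\mathbb R^d$ satisfies*
$$\tfrac12f(w)+\tfrac14\operatorname{dist}(w,\mathcal W)^2\ge\frac{r(w)^2}{20\kappa}.$$

*Proof.* Let $p=\Pi_{\mathcal W}(w)$ and $u=\|w-p\|$. Since $\sqrt{2f}$ is 1-Lipschitz,

$$r(w)\le u+\sqrt{2\kappa f(p)}\le\sqrt\kappa\,\big(2u+\sqrt{2f(w)}\big).$$

By Cauchy–Schwarz, $r(w)^2\le5\kappa(u^2+2f(w))$. ∎

**Fact 1 ([Nes18]).** If $F\ge0$ is convex and 1-smooth on $\mathbb R^d$, then $\|\nabla F\|^2\le2F$. Consequently, $\sqrt{2F}$ is 1-Lipschitz. If also $\nabla F(y)=0$, then $\langle\nabla F(w),w-y\rangle\ge\|\nabla F(w)\|^2$ for all $w$.

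**Fact 2 (Gaussian composition [DRS22]).** Consider $K$ adaptively chosen queries of sensitivity $\Delta$, each answered with $\mathcal N(0,\sigma^2I)$ noise. Let $\nu=\Delta\sqrt K/\sigma$. The transcript is $(\varepsilon',\delta')$-DP with
$$\delta'=\mathbb E\big(1-e^{\varepsilon'-\nu^2/2-\nu Z}\big)_+,\qquad Z\sim\mathcal N(0,1).$$
In particular, if $u=\varepsilon'/\nu-\nu/2\ge0$, then $\delta'\le\nu\,\mathbb E(Z-u)_+\le\nu e^{-u^2/2}$.

**Fact 3.** If $\mathcal A$ is $(\varepsilon,\delta)$-DP, $S$ and $S'$ are neighbors, and $0\le H\le H_{\max}$, then
$$\mathbb EH(\mathcal A(S))\le e^\varepsilon\,\mathbb EH(\mathcal A(S'))+\delta H_{\max}.$$
This follows by integrating Definition 2 over the superlevel sets of $H$.

**Fact 4 (John's theorem; see [Bal97]).** Every convex body in $\mathbb R^k$ contains a unique ellipsoid of maximal volume, called its John ellipsoid. In coordinates where this ellipsoid is the unit ball, the body lies in the ball of radius $k$. Moreover, there are at most $k(k+3)/2$ unit vectors $u_j$ on the boundary of the body, and weights $c_j>0$, such that
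$$\sum_jc_ju_j=0,\qquad\sum_jc_ju_ju_j^\top=I.$$
The body lies in each halfspace $\langle u_j,\cdot\rangle\le1$.

It follows that $\max_j\langle u_j,x\rangle\ge\|x\|/k$ for every $x$. Indeed, for a unit vector $x$ and $a=\max_j\langle u_j,x\rangle$,

$$0\le\sum_jc_j\big(a-\langle u_j,x\rangle\big)\big(1+\langle u_j,x\rangle\big)=ak-1.$$
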